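# A Short Convergence Proof of the Neural Network-based High-index Saddle Dynamics Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network-based high-index saddle dynamics (NN-HiSD) method computes saddle points of an energy from a learned surrogate. Liu, Zhang and Zhao proved that an accurate surrogate has a saddle point near the true one, and that the iteration converges to it at an explicit linear rate. Their proof combines an auxiliary contraction mapping with an earlier convergence theorem for high-index saddle dynamics. We give a short direct proof under the same hypotheses. The saddle point is obtained by minimizing one function over a closed ball, and the rate by dividing two forms of one scalar inequality. Only calculus and basic facts on symmetric matrices are used. The argument also improves the convergence factor and the bound on the distance between the two saddle points.

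## 1. Introduction

Saddle points govern the transitions between the stable states of an energy landscape, and they are computed throughout physics, chemistry and materials science. The dimer method [4] and the gentlest ascent dynamics [2] locate saddle points of index one. The high-index saddle dynamics (HiSD) method [12] treats any prescribed index and underlies the construction of solution landscapes [11].

In many applications, however, the energy is known only through data. For this setting, Liu, Zhang and Zhao [7] proposed the NN-HiSD method, which runs HiSD on a neural network surrogate. Their main theoretical result has two parts: the surrogate has a saddle point close to the true one [7, Theorem 3.7], and the iteration converges linearly to it [7, Theorem 3.8].

The first part is proved there by applying the Banach fixed-point theorem to a Newton-type map. The second is deduced from a theorem of Luo, Zheng, Cheng and Zhang [9, Theorem 5.2], which adapts Nesterov's local analysis of gradient descent [10, Theorem 1.2.4]. Recent analyses of degenerate saddle points [8] and of curvature scaling [13] follow the route of [9], and constrained problems are treated in [1]. We know of no other proof of the result of [7].

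In this paper, we prove both parts directly, with the same tolerance, initial region and step size as in [7]. For existence, we minimize the norm of the surrogate gradient plus a multiple of the distance to the true saddle point. The first term is steeper than the second wherever it is nonzero, so it vanishes at the minimizer. For convergence, we freeze the reflection used in one step and integrate a Jacobian bound along a segment. The rate then follows by one subtraction and one division.

The existence argument is a finite-dimensional form of Ekeland's variational proof of the inverse function theorem [3, Theorem 2]. Levitt and Ortner [6, Theorem 2] used the gradient norm as a Lyapunov function for continuous index-one saddle dynamics. The one-step inequality (3.6) below is that of [9, 10], and the ratio we track is, up to a constant, the reciprocal of the quantity used there. Our contribution is the shorter argument and the better constants it yields. None of these results is assumed.

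Section 2 recalls the method, and Section 3 contains the complete proof. Section 4 tests the constants on a toy model and compares the proof with the earlier one. Section 5 concludes.

## 2. Neural Network-based High-index Saddle Dynamics Method

Let $E:\mathbb R^d\to\mathbb R$ be twice differentiable. A critical point of $E$ is an *index-$k$ saddle point* if the Hessian there is invertible and has exactly $k$ negative eigenvalues. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

HiSD is gradient descent with the components along $k$ eigenvectors of the Hessian reversed. NN-HiSD applies it to a twice differentiable surrogate $E_{NN}$. With

$$
g=\nabla E_{NN},\qquad H=\nabla^2E_{NN},
$$

the iteration is

$$
x^{(n+1)}=x^{(n)}-\beta S_n\,g(x^{(n)}),\qquad S_n=I-2\sum_{i=1}^k v_i^{(n)}v_i^{(n)\top}. \tag{2.1}
$$

Here $\beta>0$ is the step size, and an eigenvector solver supplies the vectors $v_i^{(n)}$. The network enters the analysis only through the error bounds in Assumption 3.3.

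## 3. Convergence Analysis of the NN-HiSD Method

We first locate the saddle point of the surrogate and then prove that (2.1) converges to it. The following assumptions, taken from [7], hold throughout this section.

**Assumption 3.1.** *The energy $E$ has an index-$k$ saddle point $x^*$. There are constants $\delta,M>0$ and $0<\mu<L$ such that, for all $x,y$ in $U=\{x:\|x-x^*\|<\delta\}$:*

*(i) $\|\nabla^2E(x)-\nabla^2E(y)\|\le M\|x-y\|$;*

*(ii) $\nabla^2E(x)$ has $k$ eigenvalues in $[-L,-\mu]$ and $d-k$ eigenvalues in $[\mu,L]$.*

**Assumption 3.2.** *The eigenvector solver is exact: $v_1^{(n)},\dots,v_k^{(n)}$ are orthonormal eigenvectors of $H(x^{(n)})$ for its $k$ smallest eigenvalues.*

**Assumption 3.3.** *For all $x,y\in U$, the error $E_\delta=E_{NN}-E$ obeys*

$$
\|\nabla^2E_\delta(x)-\nabla^2E_\delta(y)\|\le\varepsilon\|x-y\|,\qquad
\|\nabla^2E_\delta(x)\|\le\varepsilon,\qquad
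\|\nabla E_\delta(x)\|\le\varepsilon,
$$

*where*

$$
\varepsilon\le\min\Big\{\frac\mu2,\ \frac{\mu^2}{32M},\ \frac{\mu\delta}{12},\ M\Big\}. \tag{3.1}
$$

We fix the parameters

$$
\beta=\frac2{L+\mu},\qquad \hat r=\frac{\mu}{2M},\qquad
\tilde\kappa=\frac{L+\varepsilon}{\mu-\varepsilon},\qquad
q=\beta(\mu-\varepsilon)=\frac2{\tilde\kappa+1}\in(0,1).
$$

Weyl's inequality [5, Section 4.3] states that adding a symmetric matrix of norm at most $\varepsilon$ to a symmetric matrix moves each ordered eigenvalue by at most $\varepsilon$. It has the following consequence.

**Corollary 3.4.** *For $x\in U$, the matrix $H(x)$ has exactly $k$ negative eigenvalues, and all its eigenvalues have absolute value in $[\mu-\varepsilon,L+\varepsilon]$. If $x^{(n)}\in U$, then*

$$
\|I-\beta S_nH(x^{(n)})\|\le1-q. \tag{3.2}
$$

**Proof.** Weyl's inequality gives the first statement. The reflection $S_n$ reverses exactly the negative eigenvalues of $H(x^{(n)})$. Hence $\beta S_nH(x^{(n)})$ is symmetric, with spectrum in $[\beta(\mu-\varepsilon),\beta(L+\varepsilon)]=[q,2-q]$. ∎

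We can now find the saddle point of the surrogate.

**Theorem 3.5.** *The surrogate $E_{NN}$ has an index-$k$ saddle point $x_{NN}^*$ with*

$$
\|x_{NN}^*-x^*\|\le\frac{4\varepsilon}{\mu}. \tag{3.3}
$$

**Proof.** Put $c=\mu/4$, and let $z$ minimize the continuous function

$$
\Phi(x)=\|g(x)\|+c\,\|x-x^*\|
$$

over the closed ball $\|x-x^*\|\le\delta/2$. Since $\Phi(z)\le\Phi(x^*)=\|\nabla E_\delta(x^*)\|\le\varepsilon$, we have $\|z-x^*\|\le\varepsilon/c\le\delta/3$. In particular, $z$ is an interior point.

Suppose that $g(z)\ne0$. Then $\|g\|$ is differentiable at $z$, and its gradient $H(z)g(z)/\|g(z)\|$ has length at least $\mu-\varepsilon>c$. Moving a small distance $s$ against this gradient changes $\Phi$ by at most $-(\mu-\varepsilon)s+cs+o(s)<0$, a contradiction. Thus $g(z)=0$, and $x_{NN}^*=z$ has index $k$ by Corollary 3.4. ∎

Next we prove the convergence theorem.

**Theorem 3.6.** *Let $x_{NN}^*$ be any critical point of $E_{NN}$ satisfying (3.3), and put $r_n=\|x^{(n)}-x_{NN}^*\|$. If*

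$$
\|x^{(0)}-x^*\|<\min\Big\{\frac\delta3,\frac{\hat r}2\Big\}, \tag{3.4}
$$

*then $r_0<\hat r$, the iterates (2.1) converge to $x_{NN}^*$, and for all $n\ge0$,*

$$
r_n\le\Big(1-\frac{2}{\tilde\kappa+1+2r_0/\hat r}\Big)^n\frac{\hat r\,r_0}{\hat r-r_0}
\le\Big(1-\frac{2}{\tilde\kappa+3}\Big)^n\frac{\hat r\,r_0}{\hat r-r_0}. \tag{3.5}
$$

**Proof.** By (3.1), $4\varepsilon/\mu\le\min\{\delta/3,\hat r/4\}$, so (3.3) and (3.4) give $r_0<\min\{2\delta/3,\hat r\}$. The closed ball of radius $r_0$ about $x_{NN}^*$ therefore lies in $U$. Put $t_n=r_n/\hat r$, and suppose inductively that $t_n\le t_0<1$.

Keep $S_n$ fixed and consider the map $y\mapsto y-\beta S_ng(y)$. It sends $x^{(n)}$ to $x^{(n+1)}$ and fixes $x_{NN}^*$. By (3.2), its Jacobian $I-\beta S_nH(y)$ has norm at most $1-q$ at $y=x^{(n)}$. Since $S_n$ is orthogonal, this Jacobian is Lipschitz on $U$ with constant

$$
\beta(M+\varepsilon)\le2\beta M=\beta\mu/\hat r\le2q/\hat r .
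$$

Integrating along the segment from $x^{(n)}$ to $x_{NN}^*$ gives

$$
t_{n+1}\le t_n\int_0^1(1-q+2qt_ns)\,ds=t_n(1+qt_n-q). \tag{3.6}
$$

In particular $t_{n+1}\le t_n$, which completes the induction. Subtracting both sides of (3.6) from $1$, we obtain

$$
1-t_{n+1}\ge(1-t_n)(1+qt_n)>0. \tag{3.7}
$$

Now divide (3.6) by (3.7) and use $t_n\le t_0$:

$$
\frac{t_{n+1}}{1-t_{n+1}}\le\Big(1-\frac{q}{1+qt_0}\Big)\frac{t_n}{1-t_n}.
$$

This yields (3.5) by iteration, because $t_n\le t_n/(1-t_n)$ and $q/(1+qt_0)=2/(\tilde\kappa+1+2t_0)$. ∎

Theorem 3.5 and the outer bound in (3.5) are Theorems 3.7 and 3.8 of [7], so the proof of the main result is complete. The same argument gives a little more.

**Corollary 3.7.** *Exactly one critical point of $E_{NN}$ satisfies (3.3), and it obeys $\|x_{NN}^*-x^*\|\le\varepsilon/(\mu-\varepsilon)$.*

**Proof.** By Theorem 3.6, the iteration started at $x^*$ converges to every critical point satisfying (3.3), so there is only one. The proof of Theorem 3.5 works for each $c\in[\mu/4,\mu-\varepsilon)$ and places this point within $\varepsilon/c$ of $x^*$. Let $c\uparrow\mu-\varepsilon$. ∎

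**Remark 3.8.** In [7], exactness of the eigenvectors is stated for HiSD on $E$ and then applied to $E_{NN}$, as in Assumption 3.2. Theorem 3.6 also holds if $S_n$ is built from the eigenvectors of $\nabla^2E(x^{(n)})$. Its proof uses only the orthogonality of $S_n$ and (3.2), and in this case

$$
\|I-\beta S_nH(x^{(n)})\|\le\|I-\beta S_n\nabla^2E(x^{(n)})\|+\beta\varepsilon\le1-\beta\mu+\beta\varepsilon=1-q .
$$

## 4. Example and Comparison

### 4.1. A 2D Toy Model

Consider

$$
E(x)=\tfrac12\big(-\mu x_1^2+Lx_2^2\big),\qquad x^*=0,\quad k=1,\quad\delta=1,\quad M=\mu,\quad 0<\varepsilon\le\mu/32 .
$$

Assumptions 3.1 and 3.3 hold for both of the following errors.

For $E_\delta(x)=\varepsilon x_1$, the surrogate saddle point is $(\varepsilon/\mu,0)$. The distance bound in Corollary 3.7 is therefore sharp to first order in $\varepsilon$.

For $E_\delta(x)=\varepsilon x_1^2/2$, the surrogate saddle point is $0$. Starting on the $x_1$-axis, we have exactly

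$$
r_n=\Big(1-\frac2{\tilde\kappa+1}\Big)^nr_0 .
$$

The first convergence factor in (3.5) thus tends to the best possible one as $r_0\to0$.

### 4.2. Comparison with the Earlier Proof

The table lists the steps of the proof in [7], including those contained in the theorem it cites from [9].

| Step | Proof in [7] and [9] | Proof above |
|---|---|---|
| Existence | Introduce a Newton-type map, bound its displacement and Jacobian, solve a quadratic for a radius, check invariance and contraction, and apply Banach's theorem | Minimize $\Phi$ |
| One step | Transfer the hypotheses to a new ball, split the error propagator into two matrices, and bound each [9, Lemmas 3.2, 3.3 and Theorem 5.1] | Use (3.2) and integrate along a segment |
| Rate | Relax the recurrence by $1-a\le1/(1+a)$, take reciprocals, shift, iterate, and invert [9, Lemma 3.1] | Divide (3.6) by (3.7) and iterate |

The middle step is the same estimate in a shorter form, and the savings lie in the other two. The existence proof needs no auxiliary iteration and no Lipschitz bound on the Hessian, so neither condition involving $M$ in (3.1) enters it. The rate proof omits the relaxation of the recurrence, which is why its factor is better. It also never divides by $r_n$, so an iterate that lands on the saddle point needs no separate treatment.

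## 5. Conclusions

We have given a self-contained proof of the convergence theorem for NN-HiSD under its original hypotheses. It consists of an eigenvalue bound, a minimization, an integral along a segment and a division. The distance bound improves from $4\varepsilon/\mu$ to $\varepsilon/(\mu-\varepsilon)$, and the convergence factor from $1-2/(\tilde\kappa+3)$ to $1-2/(\tilde\kappa+1+2r_0/\hat r)$.

Like the original theorem, the result concerns exact eigenvectors and the iteration without momentum. The heavy-ball estimate in [7] is a separate statement and is not treated here.
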